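# Many-body interlacing and random matrix statistics of interacting quantum impurity models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite interacting quantum impurity at zero temperature, hybridized with a bath of $N$ free orbitals through one orbital per conserved fermion flavor. We prove that the many-body addition energies interlace the bath levels in every sample, and that the phase shift locating them never decreases with the particle number. Small increments of this phase shift force the exact self-energy to be nearly constant. We then take a bath in the Gaussian orthogonal or unitary ensemble and let $N\to\infty$ at fixed couplings. On the scale of the level spacing, the addition energies and the impurity Green function become those of free fermions with a non-random Friedel phase shift, so that the addition spectrum of each flavor has Wigner–Dyson statistics. This holds for every spinless impurity at all but countably many Fermi energies inside the band. For the spinful Anderson impurity it holds at every repulsion and every Fermi energy inside the band, and the tunneling peaks carry independent Porter–Thomas weights. In the spinless case, the Gaudin–Mehta spacing law survives even for impurities with $o(N)$ orbitals and disorder-dependent interactions.

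## I. Introduction

A small interacting dot attached to a chaotic reservoir is one of the simplest systems that combine disorder with strong correlations [1–3]. Debertolis and Florens [4] recently studied its non-interacting version, a resonant level coupled to a random matrix. They obtained the exact joint distribution of its eigenvalues and impurity amplitudes, and used it to study the impurity charge. Their motivation is that interacting impurities should resemble resonant levels with renormalized parameters, and they left the spinful interacting problem open.

The same expectation underlies the closest earlier work, by Liu, Burdin, Baranger and Ullmo [5]. These authors argued that the Fermi liquid theory of Nozières [6] applies to an Anderson impurity in a chaotic box. They then computed the quasiparticle statistics in the slave boson mean-field approximation, extending the free fermion results of Aleiner and Matveev [7]. Exact results for an arbitrary finite bath include the spin of the ground state [3] and the compressibility of the bath [8]. We know of no derivation of the level statistics from the interacting Hamiltonian.

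The obstacle is one of precision. Ground state energies must be compared with an error $o(1/N)$, whereas the hybridization function fluctuates by at least $N^{-1/2}$. Moreover, perturbation theory gives no control at strong interaction.

In this work we overcome this obstacle with an exact inequality, which extends Cauchy's interlacing theorem to interacting impurities. Its ingredients are classical: the analytic structure of the self-energy [9], its restriction to the impurity [10], and a separation argument of Chebyshev–Markov–Stieltjes type [11]. Reading quasiparticle parameters from finite-size addition energies is also standard in numerical work [12]. The new observation is that the resulting phase shift is monotone and bounded. It can therefore change appreciably at only a few fillings, and at all other fillings the Green function must be close to a free one.

## II. Summary of results

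The model is defined in Sec. III. Let $e_\alpha$ be the bath levels and $g(z)$ the bath Green function at the contact. We assign a phase $\varphi_M$ to the addition energy $\mu_M=E_M-E_{M-1}$ through $g(\mu_M)=-\cot\varphi_M$. In Sec. IV we prove, for an impurity with $m$ orbitals per flavor,

$$0\le\varphi_1\le\varphi_2\le\dots\le\varphi_{N+m}\le m\pi,\qquad e_{M-m}\le\mu_M\le e_M .\tag{1}$$

Here $M$ counts one flavor, with the others held fixed. This is Theorem 1, which also bounds the variation of the self-energy in terms of $\varphi_{M+1}-\varphi_M$.

In Sec. V we take the large $N$ limit. Wherever the limiting impurity energy is differentiable in the chemical potentials, the phase converges to the value given by the Friedel sum rule. Theorem 2 then gives the joint limit law of the bath levels, the addition energies and the Green function. For a single flavor, differentiability can fail at only countably many Fermi energies. A corollary treats growing, sample-dependent spinless impurities.

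In Sec. VI we prove that differentiability holds throughout the band for the repulsive Anderson impurity in zero field (Theorem 3). The appendices contain three auxiliary proofs.

## III. Interacting random matrix quantum impurity model

There are $n$ flavors $\sigma$, each with $N$ bath orbitals and $m\ge1$ impurity orbitals. One impurity orbital $d_\sigma$ is coupled to the bath:

$$H=H_{\rm imp}+\sum_{\sigma}\Big[V(d_\sigma^\dagger c_{1\sigma}+c_{1\sigma}^\dagger d_\sigma)+\sum_{i,j=1}^N h_{ij}c_{i\sigma}^\dagger c_{j\sigma}\Big],\qquad V>0.\tag{2}$$

The Hermitian operator $H_{\rm imp}$ acts on the impurity fermions and possibly on a finite-dimensional auxiliary space. It conserves the particle number of each flavor and is otherwise arbitrary. The model of Ref. [4] has $n=m=1$ and $H_{\rm imp}=\epsilon_dd^\dagger d$.

The bath enters through

$$g(z)=[(z-h)^{-1}]_{11}=\int\frac{d\nu(e)}{z-e},\qquad \nu=\sum_\alpha r_\alpha\delta_{e_\alpha}.$$

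We assume $e_1<\dots<e_N$ and $r_\alpha>0$, which holds almost surely in the Gaussian ensembles. We set $e_\alpha=-\infty$ for $\alpha<1$ and $e_\alpha=+\infty$ for $\alpha>N$. On the real axis we write

$$g=\cot\theta,\qquad \theta(e_\alpha)=\pi\alpha,\qquad \lambda_j(\varphi)=\theta^{-1}(\pi j-\varphi),$$

where $\theta$ is smooth and $\theta'>0$. The $\lambda_j(\varphi)$ are the levels of the free bath with a static potential $-\tan\varphi$ on the contact site.

Let $E(\mathbf M)$ be the lowest energy with particle numbers $\mathbf M=(M_\sigma)$, and let $\mathbf 1_\sigma$ be the unit vector of flavor $\sigma$. The addition energies and their phases are

$$\mu^\sigma(\mathbf M)=E(\mathbf M)-E(\mathbf M-\mathbf 1_\sigma),\qquad \varphi^\sigma(\mathbf M)=\pi M_\sigma-\theta(\mu^\sigma(\mathbf M)).$$

When only $M=M_\sigma$ varies we write $E_M,\mu_M,\varphi_M$, so that $\mu_M=\lambda_M(\varphi_M)$. For any normalized ground state $\Psi$ of the sector, the impurity Green function and its spectral measure $A$ are

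$$G(z)=\langle d\,(z-H+E_M)^{-1}d^\dagger\rangle_\Psi+\langle d^\dagger(z+H-E_M)^{-1}d\rangle_\Psi=\int\frac{dA(x)}{z-x}.$$

We call a nonconstant real rational function *Herglotz* if it maps the upper half-plane into itself. It then has the form $a+bz+\sum_i s_i/(v_i-z)$, with $a,v_i$ real and $b,s_i\ge0$.

## IV. Exact interlacing of the addition energies

**Theorem 1.** *Fix a flavor and the particle numbers of all other flavors.*

*(a) The inequalities (1) hold.*

*(b) For every ground state of a sector, $V^2G=1/(w-g)$ with $w$ Herglotz.*

*(c) Suppose that $D=\varphi_{M+1}-\varphi_M<\pi/2$. Then $\Delta=\mu_{M+1}-\mu_M$ is positive. For a ground state of the sector $M$, put*

$$t=\frac{\cos\varphi_M+w\sin\varphi_M}{\sin\varphi_M-w\cos\varphi_M},\qquad \bar\mu=\frac{\mu_M+\mu_{M+1}}2 .$$

*Then for $\operatorname{Im}z>0$,*

$$|t(z)|\le\Big[1+\frac{|z-\bar\mu|^2}{\Delta\operatorname{Im}z}\Big]\tan D.\tag{3}$$

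The function $w$ contains the whole self-energy. The value $t=0$ corresponds to the constant $w=-\cot\varphi_M$, that is, to pure potential scattering.

*Proof.* We first construct a one-particle problem from $\Psi$. Let $\mathcal H_M$ be the sector with $M$ particles, and let a bar denote the conjugate space. On $\mathcal L=\mathcal H_{M+1}\oplus\overline{\mathcal H_{M-1}}$ define

$$L=(H-E_M)\oplus\overline{(E_M-H)}.$$

The first block is at least $\mu_{M+1}$ and the second is at most $\mu_M$. Thus $L$ has no eigenvalue $x$ with $\mu_M<x<\mu_{M+1}$.

By the anticommutation relations, $f\mapsto c^\dagger(f)\Psi\oplus\overline{c(f)\Psi}$ is a linear isometry from the orbitals of the chosen flavor into $\mathcal L$. We identify orbitals with their images. For a bath orbital $f$ we have $[H,c^\dagger(f)]=c^\dagger(hf)+Vf_1d^\dagger$, so $Lf=hf+Vf_1d$. Hence, on $\mathcal L=\mathbb C^N\oplus\mathcal L'$,

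$$L=\begin{pmatrix}h&V|1\rangle\langle d|\\ V|d\rangle\langle1|&L'\end{pmatrix}.\tag{4}$$

Since $G=\langle d,(z-L)^{-1}d\rangle$, the Schur complement formula gives (b), with

$$1/w=V^2\langle d,(z-L')^{-1}d\rangle .$$

This step does not use the simplicity of the bath spectrum.

Write $g=P/Q$ and $1/w=V^2\tilde P/\tilde Q$. Here $Q$ is the characteristic polynomial of $h$, and $\tilde Q$ is that of $L'$ on the cyclic subspace of $d$. Both fractions are reduced, and $Q\tilde Q-V^2P\tilde P$ is the characteristic polynomial of $L$ on an invariant subspace. Every real $x$ with $w(x)=g(x)$, the value $\infty$ included, is therefore an eigenvalue of $L$. If we write $w=-\cot\chi$ with $\chi$ smooth and increasing, these are the points where $\theta+\chi\in\pi\mathbb Z$.

If $\mu_{M+1}\le\mu_M$, then $D\ge\pi$ by definition. Otherwise $\theta+\chi$ avoids $\pi\mathbb Z$ on $(\mu_M,\mu_{M+1})$. We choose the branch of $\chi$ for which $\pi M<\theta+\chi<\pi(M+1)$ on this interval. At its endpoints we obtain

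$$\varphi_M\le\chi(\mu_M)\le\chi(\mu_{M+1})\le\varphi_{M+1}.\tag{5}$$

This proves monotonicity. For $M=0$ we have $L\ge\mu_1$, so (4) gives $\mu_1\le e_1$, which means $\varphi_1\ge0$. For $M=N+m$ we have $L\le\mu_{N+m}$, so $\mu_{N+m}\ge e_N$, which means $\varphi_{N+m}\le m\pi$. The second statement in (1) restates $0\le\varphi_M\le m\pi$. This proves (a).

For (c), the function $t=\tan(\chi-\varphi_M)$ is Herglotz. By (5), it lies between $0$ and $\tan D$ on $[\mu_M,\mu_{M+1}]$. Its partial fraction expansion gives

$$\tan D\ge\Delta\Big[b+\sum_i\frac{s_i}{(v_i-\bar\mu)^2-\Delta^2/4}\Big]\ge\Delta\,t'(\bar\mu).$$

For real $v$ we have $|v-\bar\mu|\operatorname{Im}z\le|v-z|\,|z-\bar\mu|$. The same expansion therefore gives $|t(z)-t(\bar\mu)|\le t'(\bar\mu)|z-\bar\mu|^2/\operatorname{Im}z$, and (3) follows. ∎

We will also need to bound the spectral weight lying away from the levels $\lambda_j(\varphi_M)$.

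**Lemma 1.** *Let $u=\tan(\theta+\varphi_M)$, regarded as a rational function. Then for $\operatorname{Im}z>0$,*

$$V^2\int\sin^2(\theta(x)+\varphi_M)\,\frac{\operatorname{Im}z}{|x-z|^2}\,dA(x)\le\Big|\frac{t(z)u(z)}{t(z)+u(z)}\Big|.\tag{6}$$

*Proof.* Both $t$ and $u$ are Herglotz, and hence so is $\Xi=(1/t+1/u)^{-1}$. On the real axis,

$$\Xi=\frac{\sin(\chi-\varphi_M)\sin(\theta+\varphi_M)}{\sin(\theta+\chi)},\qquad -V^2G=\frac{\sin\chi\,\sin\theta}{\sin(\theta+\chi)}.$$

At a zero of the denominator, the two pole weights are $\sin^2(\theta+\varphi_M)/(\theta'+\chi')$ and $\sin^2\theta/(\theta'+\chi')$. Since $\sin^2\theta\le1$, the left side of (6) is at most $\operatorname{Im}\Xi(z)$. ∎

## V. Large N solution

### A. Friedel sum rule

We now fix the impurity and $V$. We consider baths whose measures $\nu$ converge weakly to the semicircle law on $[-2,2]$. For $x=-2\cos k$ with $0<k<\pi$, its density is $\rho(x)=\sin k/\pi$, and $g_{\rm sc}(x+i0)=-\cos k-i\sin k$. The scattering phase shift $\delta(x,\varphi)$ is defined by

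$$\sin k\,\cot\delta=\cot\varphi-\cos k,\qquad \delta=\varphi\ \text{ for }\varphi\in\pi\mathbb Z.\tag{7}$$

It is smooth, and $\partial_\varphi\delta>0$.

We subtract the energy of the free bath, at fixed particle numbers or at fixed chemical potentials $\mathbf x=(x_\sigma)$:

$$F(\mathbf M)=E(\mathbf M)-\sum_\sigma\sum_{\alpha\le M_\sigma}e_\alpha,$$

$$\mathcal E_\nu(\mathbf x)=\min_{\mathbf M}\,[E(\mathbf M)-\mathbf x\cdot\mathbf M]-\sum_{\sigma,\alpha}\min(e_\alpha-x_\sigma,0).$$

A useful non-random example is the *clean bath*, defined for $N\ge2$ by

$$e_\alpha=-2\cos k_\alpha,\qquad r_\alpha=\frac2N\sin^2k_\alpha,\qquad k_\alpha=\frac{\pi(\alpha-\frac12)}N.\tag{8}$$

**Lemma 2.** *(a) The functions $\mathcal E_\nu$ converge locally uniformly to a Lipschitz function $\mathcal E$, which does not depend on the sequence of baths.*

*(b) If $x_\sigma=e_{M_\sigma}$ for all $\sigma$, then $|F(\mathbf M)-\mathcal E_\nu(\mathbf x)|\le nm\max_\sigma(e_{M_\sigma+m}-e_{M_\sigma-m})$.*

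*(c) For the clean bath, $\mathcal E_\nu-\mathcal E=O(1/N)$ uniformly on compact subsets of $(-2,2)^n$.*

The proof is in Appendix A. The number of levels in any subinterval of $(-2,2)$ tends to infinity. Parts (a) and (b) thus give $F(\mathbf M)\to\mathcal E(\mathbf x)$ whenever $e_{M_\sigma}\to x_\sigma\in(-2,2)$ for all $\sigma$.

The quantity $-\partial_\sigma\mathcal E$ is the charge displaced by the impurity. The next statement is therefore a form of the Friedel–Langreth sum rule [13].

**Proposition 1.** *Suppose that $e_{M_\sigma}\to x_\sigma\in(-2,2)$ for all $\sigma$. If $\partial_\sigma\mathcal E(\mathbf x)$ exists, then*

$$\delta(x_\sigma,\varphi^\sigma(\mathbf M))\longrightarrow-\pi\,\partial_\sigma\mathcal E(\mathbf x).\tag{9}$$

*Moreover, with the other variables fixed, $-\mathcal E$ has left and right derivatives $q_-\le q_+$ at every $x_\sigma\in(-2,2)$. They agree except at countably many points.*

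*Proof.* We first show that, if $e_a\to x$ and $e_b\to y$ with $-2<x<y<2$, then

$$\sum_{a<j\le b}[e_j-\lambda_j(\varphi)]\longrightarrow\frac1\pi\int_x^y\delta(s,\varphi)\,ds.\tag{10}$$

Let $0<\varphi<\pi$. Inside the band, the intervals $(\lambda_j(\varphi),e_j)$ form the set where $g+\cot\varphi<0$. The indicator of this set is the boundary value of the bounded harmonic function $-\pi^{-1}\arg(g+\cot\varphi)$. These harmonic functions converge, so their boundary values converge weakly. By (7), the limit is $\delta/\pi$, which gives (10).

The case $\varphi=0$ is trivial. Adding $\pi$ to $\varphi$ shifts $j$ by one and adds $y-x$ to both sides. By monotonicity, (10) also holds along convergent sequences of phases.

Now pass to a subsequence along which $\varphi_M\to\varphi$, where $M=M_\sigma$. Theorem 1 gives $\mu_j\le\lambda_j(\varphi_M)$ for $j>M$, and the reverse inequality for $j\le M$. The increments of $F$ are $\mu_j-e_j$. Summing them and using (10), we find

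$$\mathcal E(\mathbf x)-\mathcal E(\mathbf x+\epsilon\mathbf 1_\sigma)\ge\frac1\pi\int_{x_\sigma}^{x_\sigma+\epsilon}\delta(s,\varphi)\,ds,$$

$$\mathcal E(\mathbf x-\epsilon\mathbf 1_\sigma)-\mathcal E(\mathbf x)\le\frac1\pi\int_{x_\sigma-\epsilon}^{x_\sigma}\delta(s,\varphi)\,ds .$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ identifies $\varphi$. This proves (9).

The derivative exists for almost every $x_\sigma$. By (9) and (1), it has the form $-\pi\partial_\sigma\mathcal E=\delta(x_\sigma,\varphi(x_\sigma))$ with $\varphi(\cdot)$ nondecreasing. A Lipschitz function is the integral of its derivative, so the remaining assertions follow. ∎

We call a Fermi energy $\mu\in(-2,2)$ *regular* if all partial derivatives of $\mathcal E$ exist at $(\mu,\dots,\mu)$. We then put $\delta_\sigma=-\pi\partial_\sigma\mathcal E(\mu,\dots,\mu)$.

### B. Level statistics and tunneling weights

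Let $h$ belong to the Gaussian orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble, with off-diagonal variance $1/N$. Fix $\mu\in(-2,2)$, write $\rho=\rho(\mu)$, and let $\ell=1/(N\rho)$ be the mean spacing.

Let $\dots<x_0<0<x_1<\dots$ be the Wigner–Dyson process $\mathrm{Sine}_\beta$ of unit density. Let $\gamma_j$ be Porter–Thomas variables, of law $\chi^2_\beta/\beta$, independent of each other and of the points. Define

$$\mathfrak g(z)=\lim_{R\to\infty}\sum_{|x_j|<R}\frac{\gamma_j}{z-x_j}=\pi\cot\vartheta(z),\qquad \vartheta(x_j)=\pi j,$$

with $\vartheta$ continuous and increasing on the real axis. We write $\mathfrak g^\delta=\pi\cot(\vartheta+\delta)$, which is a Möbius function of $\mathfrak g$.

**Lemma 3.** *The function $\mathfrak g_N(z)=[g(\mu+\ell z)-\mu/2]/\rho$ converges in law to $\mathfrak g$, jointly with its poles and residues. This remains true along sequences $\mu_N\to\mu$. For every real $\delta$, the function $\mathfrak g^\delta$ has the same law as $\mathfrak g$.*

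Convergence of functions is locally uniform in the upper half-plane. This lemma concerns the free bath and is essentially contained in Refs. [14,15]. A proof is given in Appendix B.

**Theorem 2.** *Fix the impurity and $V$, and let $\mu$ be regular. For $n=1$, this excludes at most countably many $\mu\in(-2,2)$. Let $M_0$ be the number of bath levels below $\mu$, and define $y_j^\sigma$ by*

$$\vartheta(y_j^\sigma)=\pi j-\delta_\sigma .$$

*Consider finitely many sectors $M_\sigma=M_0+j_\sigma$ with fixed integers $j_\sigma$, and any ground state in each. As $N\to\infty$, jointly in law with $\mathfrak g_N\to\mathfrak g$,*

$$\frac{\mu^\sigma(\mathbf M)-\mu}{\ell}\longrightarrow y^\sigma_{j_\sigma},\tag{11}$$

$$\pi\rho V^2G_\sigma(\mu+\ell z)\longrightarrow\frac{\sin^2\delta_\sigma}{\pi}\,\mathfrak g^{\delta_\sigma}(z)-\sin\delta_\sigma\cos\delta_\sigma.\tag{12}$$

*For each flavor, the points $y_j^\sigma$ form a $\mathrm{Sine}_\beta$ process. If $\delta_\sigma\notin\pi\mathbb Z$, the limit (12) has its poles exactly at these points. Its residues are $\sin^2\delta_\sigma/\pi$ times Porter–Thomas variables, independent of each other and of these points.*

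*Proof.* The measure $\nu$ converges weakly in probability to the semicircle law. By Skorokhod's representation theorem, we may assume that this convergence and that of Lemma 3 hold almost surely. Proposition 1 then gives $\delta(\mu,\varphi^\sigma(\mathbf M))\to\delta_\sigma$ for all fixed $j_\sigma$.

Write $\mathfrak g_N=\pi\cot\vartheta_N$, with $\vartheta_N=\pi j$ at the rescaled level $e_{M_0+j}$. The functions converge together with their poles and residues, so $\vartheta_N\to\vartheta$ locally uniformly on $\mathbb R$. By (7), the condition $\theta=\pi(M_0+j)-\varphi$ is equivalent to $\vartheta_N=\pi j-\delta(\mu,\varphi)$. Since $\vartheta$ is strictly increasing, (11) follows.

In Theorem 1(c) we now have $D\to0$, while $\Delta/\ell$ has a positive limit. Thus (3) gives $t(\mu+\ell z)\to0$, so that $w\to-\cot\varphi$ on the Riemann sphere, where $\delta(\mu,\varphi)=\delta_\sigma$. Theorem 1(b) and (7) yield

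$$\pi\rho V^2G_\sigma\longrightarrow-\frac1{\cot\delta_\sigma+\cot\vartheta},$$

which is (12). The last assertions follow from the invariance in Lemma 3. ∎

The quasiparticle levels are thus asymptotically those of the same sample with a static contact potential, as in the problem of Ref. [7]. The interaction survives only through the numbers $\delta_\sigma$.

### C. Growing and sample-dependent impurities

No coupling constant appears in (1). The spacing law therefore needs no bound on the couplings, and it also covers the weak hybridization regime of Ref. [4].

**Corollary.** *Let $h$ be as in Theorem 2, with $n=1$ and $m=o(N)$. The impurity Hamiltonian and $V$ may depend on $N$ and, measurably, on $h$. For every compact interval $I\subset(-2,2)$ of positive length, the empirical distribution of*

$$N\rho(\mu_M)(\mu_{M+1}-\mu_M),\qquad \mu_M\in I,$$

*converges weakly in probability to the Gaudin–Mehta law, the gap distribution of $\mathrm{Sine}_\beta$.*

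*Proof.* Fix a small $\epsilon>0$ and a compactly supported Lipschitz function $\psi$, with Gaudin–Mehta mean $\bar\psi$. Cut $I$ into windows of $R$ mean spacings.

Call $M$ a record if $\mu_M$ exceeds all earlier addition energies. By (1), $\theta(\mu_M)$ starts at or below $\pi$, reaches $\pi N$, and rises by at most $\pi$ per step. There are therefore at least $N$ records, and at most $m$ other indices.

Call a nonempty window *calm* if it contains only records and $\varphi_{M''+1}-\varphi_{M'-1}\le\epsilon$, where $M'$ and $M''$ are its first and last indices. Each increment of $\varphi$ enters this condition for at most two windows. Thus only $O(m/\epsilon)=o(N)$ nonempty windows fail to be calm. In a calm window the addition energies increase and have consecutive indices. After an integer shift of these indices,

$$\lambda_j(\phi+2\epsilon)\le\mu_j\le\lambda_j(\phi)\quad\text{for some }\phi\in\epsilon\mathbb Z\cap[0,\pi).\tag{13}$$

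Call a window *typical* if the following two properties hold for every $\phi$ in this finite grid.

- The number of $\lambda_j(\phi)$ in the window is within $\epsilon R$ of $R$, and the sum of $\psi$ over their rescaled gaps is within $\epsilon R$ of $R\bar\psi$.
- The intervals in (13) cover at most a fraction $C_I\epsilon$ of the window, where $C_I$ is a sufficiently large constant.

Typicality depends only on the bath. Its probability tends to one, uniformly over the windows, as $N\to\infty$ and then $R\to\infty$. For the first property, this follows from Lemma 3 and the ergodicity of $\mathrm{Sine}_\beta$. For the second, apply the harmonic function argument leading to (10) to $\mathfrak g(Rz)$, which tends to $-i\pi$ (Appendix B). It shows that $\vartheta$ modulo $\pi$ equidistributes on long intervals.

By Markov's inequality, all but a fraction $\epsilon$ of the windows are both calm and typical, with probability tending to one in the same limit. By (13), each such window contains $R[1+O(\epsilon)]+O(1)$ addition energies and contributes $R[\bar\psi+O(\epsilon)]+O(1)$ to the sum of $\psi$. By (1), the whole of $I$ contains $N\int_I\rho+o(N)$ addition energies, so the other windows contribute $O(\epsilon N+N/R)$. Letting $R\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

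## VI. The spinful Anderson impurity

We now take $n=2$, $m=1$ and

$$H_{\rm imp}=\epsilon_d(n_{d\uparrow}+n_{d\downarrow})+Un_{d\uparrow}n_{d\downarrow}.$$

Proposition 1 leaves open the possibility of a kink of $\mathcal E$ along the whole line $x_\uparrow=x_\downarrow$. An unscreened moment would produce such a kink. We exclude it by combining Theorem 1 with spin rotation symmetry.

**Theorem 3.** *For all $U\ge0$, $V>0$ and $\epsilon_d\in\mathbb R$, every $\mu\in(-2,2)$ is regular, and $\delta_\uparrow=\delta_\downarrow\in(0,\pi)$. Hence Theorem 2 applies, with $y_j^\uparrow=y_j^\downarrow=y_j$.*

The proof uses a correlation inequality, established in Appendix C.

**Lemma 4.** *For $U\ge0$ and every bath,*

$$E(a+1,b+1)+E(a,b)\ge E(a+1,b)+E(a,b+1).$$

By this lemma and Theorem 1, $\varphi^\uparrow$ is nondecreasing in $M_\uparrow$ and nonincreasing in $M_\downarrow$. The same holds with the spins exchanged.

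*Proof of Theorem 3.* Since $\mathcal E$ does not depend on the sequence of baths, we may use the clean bath (8). Comparing poles and residues gives

$$g(-2\cos k)=-\frac{\cos((N-1)k)}{\cos Nk}=-\cos k-\sin k\tan Nk .\tag{14}$$

A level $\lambda=\lambda_j(\varphi)=-2\cos k$ inside the band therefore obeys

$$Nk=\pi(j-\tfrac12)-\delta(\lambda,\varphi).\tag{15}$$

Write $\mu=-2\cos k_F$. In this proof, $\ell=2\pi\sin k_F/N$ denotes the spacing of the clean bath, and $M_0$ is the number of its levels below $\mu$. Positive constants $c,C$ do not depend on $N$ or on the sector. By (15), $c/\ell\le\theta'\le C/\ell$ in a fixed neighborhood of $\mu$. Also, for $M_\sigma=M_0+j$ with $|j|\le cN$,

$$e_{M_\sigma}-\mu^\sigma(\mathbf M)=\frac\ell\pi\,\delta(\mu,\varphi^\sigma(\mathbf M))+O\big((|j|+1)\ell^2\big).\tag{16}$$

*Step 1: the phases stay away from $0$ and $\pi$.* The Schur complement formula for $L'$ gives

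$$V^2w(z)=z-a-\int\frac{d\kappa(v)}{z-v},$$

with $a$ real, $\kappa\ge0$ and

$$a^2+\kappa(\mathbb R)=\|L'd\|^2\le2\|[H,d^\dagger]\|^2\le C.$$

So $w(i)$ lies in a fixed compact subset of the upper half-plane, and $|t(i)|\ge c$.

If $D\le\pi/4$, then $\theta$ rises by at least $3\pi/4$ across the gap, so $\Delta\ge c\ell$. Equation (3) at $z=i$ then gives $D\ge c\ell$. We sum this bound over $cN$ fillings on either side and use (1). After decreasing $c$, this gives

$$c\le\varphi^\sigma(\mathbf M)\le\pi-c\qquad\text{for }|M_\sigma-M_0|\le cN.\tag{17}$$

*Step 2: some sectors have very small increments.* Let $\mathbf M_S=(M_0+S,M_0-S)$. Put $a_S=\varphi^\uparrow(\mathbf M_S)$ and $b_S=\varphi^\downarrow(\mathbf M_S)$, and let $D_S^\sigma$ be the increment $D$ of flavor $\sigma$ in this sector. The monotonicity properties give

$$0\le D_S^\uparrow\le a_{S+1}-a_S,\qquad 0\le D_S^\downarrow\le b_{S-1}-b_S .$$

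Therefore $p_S=[\delta(\mu,a_{S+1})-\delta(\mu,b_S)]/\pi$ satisfies

$$p_S-p_{S-1}\ge c\,(D_S^\uparrow+D_S^\downarrow).\tag{18}$$

We have $E(\mathbf M_{S+1})-E(\mathbf M_S)=\mu^\uparrow(\mathbf M_{S+1})-\mu^\downarrow(\mathbf M_S)$. By (16),

$$F(\mathbf M_S)-F(\mathbf M_{S+1})=\ell p_S+O((S+1)\ell^2).$$

Define $f(s)=\mathcal E(\mu,\mu)-\mathcal E(\mu+s,\mu-s)$. Summing over $S$ and using Lemma 2(b,c), we obtain

$$f(J\ell)=\ell\sum_{S=0}^{J-1}p_S+O(\ell+J^2\ell^2),\qquad 1\le J\le cN.\tag{19}$$

We use (19) in two limits. First let $N\to\infty$ with $J\ell$ convergent. The averages of $p_S$ are nondecreasing in $J$, so $f(s)/s\le f(s')/s'+Cs'$ for small $0<s<s'$. Hence $p=\lim_{s\downarrow0}f(s)/s$ exists.

Next keep $J$ fixed. Let $N\to\infty$ along a subsequence on which all $a_S$, $b_S$ and $D_S^\sigma$ converge. Their limits satisfy $\sum_{S<J}p_S=pJ+O(1)$, uniformly in $J$. Thus the limiting $p_S$ increase to $p$, and

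$$\sum_{S\ge1}S(p_S-p_{S-1})=\sum_{S\ge0}(p-p_S)<\infty .$$

By (18), the limiting increments obey $\liminf_SS^2(D_S^\uparrow+D_S^\downarrow)=0$. We can therefore choose a sequence of pairs $(N,S)$, with $S\to\infty$ and $S/N\to0$, along which

$$S^2(D_S^\uparrow+D_S^\downarrow)\to0,\qquad \delta(\mu,a_S)-\delta(\mu,b_S)\to\pi p.\tag{20}$$

*Step 3: spin symmetry forces $p=0$.* Suppose that $p\ne0$. By (17) and (20), $\sin^2(a_S-b_S)\ge c$ far enough along the sequence.

Let $\Psi$ be a ground state of the sector $\mathbf M_S$. Interlacing gives

$$E(\mathbf M_{S+1})-E(\mathbf M_S)\ge e_{M_0+S}-e_{M_0-S}>0.$$

The total spin raising operator $\hat S^+$ commutes with $H$, so it must annihilate $\Psi$.

Let $\Pi$ be any spectral projection of $H$, and put

$$\xi=\Pi d_\uparrow^\dagger\Psi=\hat S^+\Pi d_\downarrow^\dagger\Psi .$$

This vector has spin projection $S+\frac12$ and is annihilated by $\hat S^+$. Thus $\|\hat S^-\xi\|^2=(2S+1)\|\xi\|^2$. The Cauchy–Schwarz inequality gives $\|\xi\|^2\le(2S+1)\|\Pi d_\downarrow^\dagger\Psi\|^2$. Above $\mu^\uparrow(\mathbf M_S)$, the measure $A_\uparrow$ has no contribution from holes, so

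$$A_\downarrow\ge\frac{A_\uparrow}{2S+1}\qquad\text{on }(\mu^\uparrow(\mathbf M_S),\infty).\tag{21}$$

Now consider the levels $\Lambda_j=\lambda_{M_0+S+j}(a_S)$ for $1\le j\le S$. By (3) and (20), $t_\uparrow(\Lambda_j+\ell\zeta)\to0$, uniformly in $j$ and locally uniformly for $\operatorname{Im}\zeta>0$. Pass to a subsequence with $\delta(\mu,a_S)\to\delta_*$. By (17), $0<\delta_*<\pi$. Equations (14) and (15) then give, uniformly in $j$,

$$V^2\sin k_F\;G_\uparrow(\Lambda_j+\ell\zeta)\longrightarrow\sin^2\delta_*\cot\pi\zeta-\sin\delta_*\cos\delta_* .$$

Convergence of these functions implies vague convergence of their spectral measures. For each fixed small $\eta>0$, every interval $I_j=[\Lambda_j-\eta\ell,\Lambda_j+\eta\ell]$ therefore eventually has $A_\uparrow(I_j)\ge c\ell$. We choose $\eta$ so small that the $I_j$ are disjoint, lie above $\mu^\uparrow(\mathbf M_S)$, and satisfy $\sin^2(\theta+b_S)\ge c$ throughout.

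Apply (6) to the down spin at $z=\bar\mu+i\ell$. All the $I_j$ lie within $CS\ell$ of $z$. By (21), the left side is at least

$$S\cdot\frac{c\ell}{2S+1}\cdot\frac{\ell}{(CS\ell)^2}\ge\frac{c'}{S^2}.$$

On the right side, (3) gives $|t(z)|\le CD_S^\downarrow$. By (14), $g(z)$ stays in a compact subset of the lower half-plane, so $|u(z)|\ge c$. The right side is thus at most $CD_S^\downarrow$. This contradicts (20), and hence $p=0$.

*Step 4: regularity.* Lemma 4 holds equally for $F$ and passes to the limit $\mathcal E$, which is symmetric in its two variables. With the one-sided derivatives of Proposition 1, it gives

$$f(s)\ge2\mathcal E(\mu,\mu)-\mathcal E(\mu+s,\mu)-\mathcal E(\mu,\mu-s)=(q_+-q_-)s+o(s).$$

Since $p=0$ and $q_-\le q_+$, the two derivatives agree. Finally, (9) and (17) give $0<\delta_\sigma<\pi$. ∎

By spin symmetry, the lowest energy with $M$ electrons in total is $E(\lceil M/2\rceil,\lfloor M/2\rfloor)$. For the Gaussian baths, Theorems 2 and 3 thus have three direct consequences.

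(i) The electrons numbered $2(M_0+j)-1$ and $2(M_0+j)$ both have rescaled addition energies tending to $y_j$. The limiting addition spectrum is a doubly degenerate $\mathrm{Sine}_\beta$ process, however large the fixed repulsion.

(ii) With $2(M_0+j)$ electrons, the gap to the lowest state with $S^z=1$, in units of $\ell$, tends to $y_{j+1}-y_j$.

(iii) For $\epsilon_d=-U/2$, particle–hole symmetry gives $\mathcal E(x,y)=\mathcal E(-x,-y)-x-y$. Hence $\delta_\sigma=\pi/2$ at $\mu=0$, and the $y_j$ are the zeros of $\mathfrak g$. They are the limiting levels of the bath with its contact site removed, as in the strong coupling picture of Ref. [6].

## VII. Conclusion

The addition energies of the interacting model (2) obey the same interlacing bounds as the levels of a bordered matrix, and their phase shift is monotone. For Gaussian baths at regular Fermi energies, this fixes the large $N$ addition and tunneling spectra on the scale of the level spacing. For these observables, it justifies the use of a resonant level with renormalized parameters [4,5], including for the repulsive Anderson impurity at any Fermi energy inside the band.

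Several questions remain open. We have not classified the neutral excitations within a sector, nor obtained a rate of convergence. Theorem 3 takes $N\to\infty$ at fixed couplings, so it does not describe a Kondo temperature comparable to the level spacing. Finally, the proof of Theorem 1 uses a single contact orbital per conserved flavor, and several channels sharing one conserved charge would require another argument.

## Appendix A: Dependence of the energy on the bath

We prove Lemma 2. A minimizer $\mathbf M'$ of $E(\mathbf M')-\mathbf x\cdot\mathbf M'$ satisfies $\mu^\sigma(\mathbf M')\le x_\sigma\le\mu^\sigma(\mathbf M'+\mathbf 1_\sigma)$. By (1),

$$e_{M'_\sigma-m}\le x_\sigma\le e_{M'_\sigma+1}.$$

Hence $0\le-\partial_\sigma\mathcal E_\nu\le m$ almost everywhere, which is a uniform Lipschitz bound.

If $x_\sigma=e_{M_\sigma}$, then $M_\sigma-1\le M'_\sigma\le M_\sigma+m$. At most $nm$ unit steps lead from $\mathbf M$ to $\mathbf M'$. By (1), a step in flavor $\sigma$ changes $E-\mathbf x\cdot\mathbf M$ by at most $e_{M_\sigma+m}-e_{M_\sigma-m}$. This proves (b).

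For the other parts we allow coupling vectors $v$ of any norm, with spectral measure $\nu$. Uncoupled orbitals do not affect $\mathcal E_\nu$. Let $\nu_0,\nu_1$ have no atom at any $x_\sigma$. On the direct sum of the two baths, we use the coupling vector $\sqrt{1-s}\,v_0\oplus\sqrt s\,v_1$, with real components $v_\alpha$ in the eigenbasis. Its measure is $\nu_s=(1-s)\nu_0+s\nu_1$.

Let $K\ge0$ be $H-\mathbf x\cdot\hat{\mathbf M}$ minus its lowest eigenvalue. Let $\Psi$ be a ground state of $K$ with definite particle numbers. The commutation relations give the pull-through identities (compare Ref. [8])

$$(K+e_\alpha-x_\sigma)c_{\alpha\sigma}\Psi=-Vv_\alpha d_\sigma\Psi,\qquad (K-e_\alpha+x_\sigma)c^\dagger_{\alpha\sigma}\Psi=Vv_\alpha d^\dagger_\sigma\Psi.$$

We use the first for $e_\alpha>x_\sigma$ and the second for $e_\alpha<x_\sigma$. The energy is absolutely continuous in $s$. For almost every $s$, the Hellmann–Feynman formula gives

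$$\frac{d\mathcal E_{\nu_s}}{ds}=-V^2\sum_{\sigma,\pm}\int\Phi_\sigma^\pm\,dB_\sigma^\pm,\qquad \Phi_\sigma^\pm(y)=\int_{\pm(e-x_\sigma)>0}\frac{d(\nu_1-\nu_0)(e)}{|e-x_\sigma|+y}.\tag{A1}$$

Here $B_\sigma^+$ and $B_\sigma^-$ are the spectral measures of $K$ in $d_\sigma\Psi$ and $d_\sigma^\dagger\Psi$. Their sum $B_\sigma$ is a probability measure on $[0,\infty)$.

To prove (a), multiply $v$ by a continuous energy cutoff with values in $[0,1]$. Let it vanish within $\eta$ of the points $x_\sigma$ and equal one beyond $2\eta$. This changes $H$ in norm by at most $C\sqrt\eta+o(1)$. On the remaining support, the integrands defining $\Phi_\sigma^\pm(y)$ are bounded and Lipschitz, uniformly in $y\ge0$.

By weak convergence, $\sup_y|\Phi_\sigma^\pm(y)|\to0$ when two truncated baths both approach the limit. Equation (A1), followed by $\eta\to0$, shows that $\mathcal E_\nu(\mathbf x)$ has a limit independent of the sequence. The Lipschitz bound makes the convergence locally uniform.

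To prove (c), compare the clean baths of sizes $N$ and $2N$ at points $x_\sigma\in-2\cos(\pi\mathbb Z/N)$. Both measures are midpoint rules for $(2/\pi)\sin^2k\,dk$, and $x_\sigma$ is a cell boundary for both. On the $j$th cell from $x_\sigma$, the second derivative error estimate bounds the contribution to $\Phi_\sigma^\pm(y)$ by

$$C(j-1+Ny)^{-3}+CN^{-3}.$$

The first cell also contributes at most $C$, since its atoms have weight $O(1/N)$ and lie at distance at least $c/N$ from $x_\sigma$. Summing over the cells gives

$$|\Phi_\sigma^\pm(y)|\le\frac{C}{1+N^2y^2}+\frac C{N^2}.$$

Theorem 1(b) gives $V^2|G|\le1/|\operatorname{Im}g|$. For each $\nu_s$ we have $|\operatorname{Im}g(x_\sigma+i/N)|\ge c$. Therefore

$$V^2\int\frac{dB_\sigma(y)}{1+N^2y^2}=\frac{V^2}N\,|\operatorname{Im}G_\sigma(x_\sigma+i/N)|\le\frac CN .$$

By (A1), the two energies differ by $O(1/N)$. Summing over the sizes $N,2N,4N,\dots$ proves (c) on the grid. The Lipschitz bound extends it to the other points. ∎

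## Appendix B: Microscopic limit of the Gaussian bath

We prove Lemma 3 from three known facts.

1. Around $\mu_N\to\mu\in(-2,2)$, the rescaled eigenvalues converge to $\mathrm{Sine}_\beta$. This process is stationary and ergodic, with logarithmic number variance [16].
2. The weights $r_\alpha$ are independent of the eigenvalues, and have the law of $\gamma_\alpha/\sum_{j=1}^N\gamma_j$ [16].
3. The normalized trace $s_N(z)$ of $(z-h)^{-1}$ satisfies $\mathbb E|s_N-g_{\rm sc}|^2\le C/(N\eta)^2$ for $z=x+i\eta$, $|x|\le2$ and $0<\eta\le\eta_0$, with $\eta_0$ fixed (Ref. [17], Theorem 1.1 and Remark 1.3).

Almost surely, the total weight $\sum\gamma_j$ between $0$ and $x$ is $|x|+O(|x|^{2/3})$ at large $|x|$. Integration by parts shows that $\mathfrak g$ is well defined, and that $\mathfrak g(Rz)\to-i\pi$ as $R\to\infty$ for $\operatorname{Im}z>0$.

Given the eigenvalues, $g-s_N$ has mean zero and variance at most $C|\operatorname{Im}s_N|/(N\eta)$. The third fact then gives

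$$\limsup_{N\to\infty}\mathbb E|\mathfrak g_N(iy)+i\pi|^2\le C/y,\qquad y\ge1 .$$

The functions $\mathfrak g_N$ take values in the lower half-plane, so this bound makes them tight. By the first two facts, any subsequential limit has the poles and residues of $\mathfrak g$. It differs from $\mathfrak g$ by an affine function, which vanishes by the displayed bound as $y\to\infty$.

For the invariance, remove the first row and column of $h$. This gives

$$1/g(z)=z-h_{11}-\tilde g(z)\sum_{j>1}|h_{j1}|^2,$$

where $\tilde g$ is the Green function of the minor in an independent unit vector. Here $h_{11}\to0$ and the sum tends to one. After rescaling, $\tilde g$ has the same limit law as $g$. That law is therefore invariant under $g\mapsto1/(\mu-g)$.

With $\mu=-2\cos k$ and $g=-\cos k+\sin k\cot\vartheta$, this map is $\vartheta\mapsto\vartheta+k$. The law of $\mathfrak g$ does not depend on $\mu$, so it is invariant for every $k\in(0,\pi)$. ∎

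## Appendix C: Correlation inequality

We prove Lemma 4. Tridiagonalize the bath to obtain a chain with sites $0,\dots,N$, where site $0$ is the impurity. Choose the phases so that all hoppings $-\tau_i$ are negative, and order the fermions by spin and then by site. Hopping then produces no fermionic signs, as in Refs. [3,18].

Describe a configuration by the heights $\zeta_i^\sigma=\sum_{j\le i}n_{j\sigma}$. Configurations form a distributive lattice for the componentwise order on $(\zeta^\uparrow,-\zeta^\downarrow)$. Call a nonnegative weight $W$ log-supermodular if

$$W(\omega)W(\omega')\le W(\omega\vee\omega')W(\omega\wedge\omega').$$

Expand $\operatorname{Tr}e^{-H/T}$ over closed paths using the Trotter formula. The factors are $e^{-\epsilon H_{\rm diag}}$ and $1+\epsilon\tau_i\hat T_{i\sigma}$, where $\hat T_{i\sigma}$ is the hopping operator of one bond.

The diagonal energy is linear in the heights apart from the term $U\zeta_0^\uparrow\zeta_0^\downarrow$. Its Boltzmann factor is thus log-supermodular for $U\ge0$.

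A hop changes only $\zeta_i^\sigma$, by $\pm1$. The kernel of a hopping factor is therefore a product of functions of the changes of the individual heights. One of these functions has the values $(\epsilon\tau_i,1,\epsilon\tau_i)$ on $\{-1,0,1\}$ and vanishes elsewhere. The others are indicators of zero. All are log-concave when $\epsilon\tau_i\le1$, so the kernel is log-supermodular in the pair of configurations.

The path weight is a product of these factors and is again log-supermodular. The four functions theorem [19] states that such a weight on a finite distributive lattice satisfies

$$W(X)W(Y)\le W(X\vee Y)W(X\wedge Y)$$

for all subsets $X,Y$, where $X\vee Y$ and $X\wedge Y$ are the sets of pairwise joins and meets.

Take for $X$ and $Y$ the paths in the sectors $(a+1,b+1)$ and $(a,b)$. Since $\zeta_N^\sigma=M_\sigma$, their joins lie in the sector $(a+1,b)$ and their meets in $(a,b+1)$. In the Trotter limit, the sector partition functions therefore obey

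$$Z(a+1,b+1)\,Z(a,b)\le Z(a+1,b)\,Z(a,b+1).$$

Letting $T\to0$ proves the lemma. ∎
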